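# Semi-supervised linear regression with chosen labels: exact gains in variance and a barrier in bias

Claude

*Autonomous unpublished manuscript*

**Summary.** With $d$ control variables and $n$ labels assigned at random among $N$ units, Chen and Zhang (2023) estimate one linear coefficient at the rate $n^{-1/2}+s\log d/(Nn)^{1/2}$. Here $s$ is the sparsity of the regression of the primary predictor on the controls. We determine how far each term can be improved when the analyst chooses which units to label, possibly after seeing earlier labels. The model is linear and Gaussian, with a well-conditioned covariance matrix.

First, let $N\gg n+d$ and $\log N\ll n$, and let the slope range over a Euclidean ball. Under conditions on the signal-to-noise ratio, we find the minimax mean squared error to first order in the label budget. It solves an equation that divides $2n\log(N/n)$ between the outcome noise and the water-filling capacity of the covariance matrix. A one-pass rule attains it without using labels, sparsity or a known covariance matrix.

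Second, let the signal and noise be bounded, $s\log d\ll N$, and $s\le d^{1/2-\kappa}$ for a fixed $\kappa>0$. The minimax rate over all labeling rules is then
$$\{n\log(eN/n)\}^{-1/2}+\min\{s\log d/(Nn)^{1/2},\ (s\log d/N)^{1/2}\}.$$
In this range, choosing labels improves the order of the variance but not that of the bias.

**Key words:** active learning; high-dimensional linear models; minimax lower bounds; non-sparse models; semi-supervised learning.

## 1. Introduction

Biobanks and health record systems hold covariates for many people, while outcomes that require an assay or a chart review can be obtained for only a few. Consider a pool of independent covariate vectors $X_i=(Z_i,W_i^\top)^\top\sim N(0,\Sigma)$, $i\le N$, of dimension $p=d+1$. The primary and auxiliary models are
$$Y_i=X_i^\top\gamma+\varepsilon_i=Z_i\theta+W_i^\top\alpha+\varepsilon_i,\qquad Z_i=W_i^\top\beta+v_i.$$
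The errors $\varepsilon_i\sim N(0,\sigma^2)$ are independent of each other and of the pool, and $v_i\sim N(0,\sigma_v^2)$ is independent of $W_i$. Only $n$ outcomes are observed. The target is $\theta=e_1^\top\gamma$, and we assume $\|\gamma\|_2\le M$.

Unlabeled covariates are useful here even though the linear model is correct. Celentano and Montanari (2021) used them to debias the Lasso when they outnumber the parameters. With $s=\|\beta\|_0$, Chen and Zhang (2023) obtained the error bound
$$(M+\sigma)\{n^{-1/2}+s\log d/(Nn)^{1/2}\}.\tag{1}$$
Their Remark 1 gives a lower bound of order $(M+\sigma)n^{-1/2}$ on the length of confidence intervals, however large $N$ is. Its proof takes $d\ge2n$. They give no lower bound for the second term.

These results concern labels that are missing completely at random. In their Section S2, Chen and Zhang point out that this assumption presumes an analyst who controls the labeling mechanism. Such an analyst need not label at random. This leads to our question: *how far can the two terms of (1) be improved by the best labeling mechanism?*

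Selecting extreme units is known to help least squares when $n>d$ (Riquelme et al., 2017; Wang et al., 2019). When $d>n$, a dense nuisance signal cannot be fitted, so selection must also control its effect. Lower bounds become harder as well. The labeled covariates are no longer an independent sample, and they may depend on earlier outcomes.

A *labeling rule* chooses distinct indices $i_1,\dots,i_n$. The index $i_k$ may depend on the whole pool, an independent random seed, and $Y_{i_1},\dots,Y_{i_{k-1}}$. An estimator may use the pool, the seed and the $n$ labels. Section 2 finds the first-order minimax risk without sparsity when $N\gg n+d$. Section 3 finds the minimax rate when $\beta$ is sparse and $d$ may far exceed $N$. The Supplementary Materials contain all proofs and credit the ideas that we borrow.

## 2. Label selection under dense loadings

Write $L=\log(N/n)$ and
$$\mathcal R=\inf\ \sup_{\|\gamma\|_2\le M}E(\hat\theta-\theta)^2.$$
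The infimum is over all labeling rules and estimators, and these may depend on $(\Sigma,M,\sigma)$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Define
$$\mathcal C(P)=\max\Big\{\sum_{j=1}^p\log(1+\lambda_jx_j):x_j\ge0,\ \sum_jx_j\le P\Big\}.$$
This is twice the capacity of parallel Gaussian channels with gains $\lambda_j$ and total power $P$ (Cover and Thomas, 2006). The optimum is $x_j=(1/\mu-1/\lambda_j)_+$, where $\mu$ is chosen so that $\sum_jx_j=P$. We call $\mu$ the *clipping level* at $P$.

For $B>0$, define $t(B)$ and $V(B)$ by
$$\sigma^2t(B)+\mathcal C\{M^2t(B)\}=B,\qquad V(B)=\frac1{\sigma_v^2\,t(B)}.\tag{2}$$
Lemma S1 gives the equivalent form
$$t(B)=\max_{\mu>0}\frac{B-\Psi(\mu)}{\sigma^2+M^2\mu},\qquad \Psi(\mu)=\sum_{j:\lambda_j>\mu}\Big(\log\frac{\lambda_j}\mu-1+\frac\mu{\lambda_j}\Big).\tag{3}$$

Formula (3) describes the optimal strategy. Choosing $n$ units out of $N$ supplies a budget $B=2nL$. The part $\Psi(\mu)$ is spent on balancing the covariates, so that they act as if no eigenvalue exceeded $\mu$. The rest is spent on finding units with large $|v_i|$.

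### 2.1 The semi-supervised balanced selection estimator

The procedure takes $M$, $\sigma$ and a small constant $\eta\in(0,1)$ as inputs. Form disjoint subsets of the pool: two pilot sets $\mathcal J_1,\mathcal J_2$ of size $N_1=\lfloor N/3\rfloor$, and $n$ blocks $\mathcal B_k$ of size $b=\lfloor N/(3n)\rfloor$. Let $m_b$ be the expected maximum of $b$ independent $\chi_1^2$ variables.

*Pilot estimates.* Put
$$\hat u=(N_1-p-1)\Big(\sum_{i\in\mathcal J_1}X_iX_i^\top\Big)^{-1}e_1,\qquad\hat\Sigma=N_1^{-1}\sum_{i\in\mathcal J_2}X_iX_i^\top.$$
Define $\hat t$ and $\hat\Psi$ from the eigenvalues $\hat\lambda_j$ of $\hat\Sigma$. Let $B'=(2-\eta)nL$, and let $\hat\mu$ be the clipping level of $\hat\Sigma$ at $M^2\hat t(B')$. Set
$$\mu=\max\{\hat\mu,\ \sigma^2/(M^2L)\},\qquad A=B'-\hat\Psi(\mu)>0,\qquad K=(\hat\Sigma/\mu-I)_+.$$
The positive part acts on eigenvalues. Write $\bar k=\|K\|$ for the spectral norm.

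*Step sizes.* For $\tau\in[0,1]$, let
$$g(\tau)=(1-\tau)\operatorname{tr}\{K^2(I+\tau K)^{-1}(I+K)^{-1}\},\qquad \phi(\tau)=A+g(\tau)+\frac{n\bar k}{1+\tau\bar k}.$$
Choose $1=\tau_0>\dots>\tau_n=0$ so that $\phi$ has the same integral over each of the $n$ intervals. Put $\Delta_k=\tau_{k-1}-\tau_k$.

*Selection.* Starting from $r_0=0$, compute for $k=1,\dots,n$
$$u_k=\Delta_k\{\hat u-\hat\Sigma^{-1}K(I+\tau_{k-1}K)^{-1}r_{k-1}\},\qquad i_k=\arg\max_{i\in\mathcal B_k}|u_k^\top X_i|,$$
$$w_k=u_k^\top X_{i_k}/m_b,\qquad r_k=r_{k-1}+w_kX_{i_k}-\Delta_ke_1.$$

The *semi-supervised balanced selection (SS-BS) estimator* $\hat\theta_{\rm BS}$ is $\sum_kw_kY_{i_k}$, truncated to $[-M,M]$. The first term of $u_k$ favors extreme residuals, and the second cancels the imbalance accumulated so far. The rule uses no outcomes, so all labels can be ordered at once.

### 2.2 Theoretical properties

All quantities other than $C_\Sigma$ and $\eta$ may depend on $n$.

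**Assumption 1 (Bounded eigenvalues).** The eigenvalues of $\Sigma$ lie in $[1/C_\Sigma,C_\Sigma]$ for a constant $C_\Sigma>1$.

**Assumption 2 (Pool size and signal strength).** As $n\to\infty$, $L\to\infty$, $M>0$ and $\sigma=O(M)$. Moreover, either $d/n\to\infty$ or $\log(1+M/\sigma)=o(L)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. For all large $n$,*
$$\mathcal R\ge V\{(1+\eta)\,2n\log(N/n)\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, $N/d\to\infty$ and $L=o(n)$, and fix $\eta\in(0,1)$. For all large $n$,*
$$\sup_{\|\gamma\|_2\le M}E(\hat\theta_{\rm BS}-\theta)^2\le V\{(1-\eta)\,2n\log(N/n)\}.$$

Theorem 1 allows the rule to know $\Sigma$ and to react to labels. Theorem 2 shows that, under its conditions, neither ability changes the required budget to first order.

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $M/\sigma$ is bounded, then $\mathcal R/V(2nL)\to1$.*

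*(b) If $d=O(n)$, or if $M/\sigma$ is bounded and $d=o(nL)$, then $\mathcal R\sim\sigma^2/(2\sigma_v^2nL)$.*

*(c) If $\Sigma=I$, $\sigma=0$ and $2nL/d\to c_0\in(0,\infty)$, then $\mathcal R\sim M^2/\{d(e^{c_0}-1)\}$.*

When $\Sigma=I$, the value $V=V(2nL)$ solves
$$\frac{\sigma^2}V+p\log\Big(1+\frac{M^2}{pV}\Big)=2n\log\frac Nn.$$
For bounded $M/\sigma$, this equation has a transition at $d\asymp nL$. If $d\gg nL$, then $V\sim(\sigma^2+M^2)/(2nL)$, and the nuisance signal acts as extra noise. If $d\ll nL$, the signal drops out, even when $d\gg n$.

**Remark 1 (Comparison with random labeling).** Both features of the lower bound $(M+\sigma)n^{-1/2}$ depend on the labels being random. Take $d=2n$, and let $M/\sigma\to\infty$ with $M/\sigma=(N/n)^{o(1)}$. By Corollary 1(b), chosen labels give an error of order $\sigma(nL)^{-1/2}$. This is free of $M$ and decreases with $N$. Chebyshev's inequality gives confidence intervals with length of the same order.

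**Remark 2 (The signal-to-noise condition).** The last condition in Assumption 2 cannot simply be dropped. If $\sigma=0$ and $p\le n$, then $\mathcal R=0$, whereas $V(B)>0$.

## 3. Limits of label selection under sparse structures

We now drop the requirement $N\gg d$ and study the second term of (1). Fix positive constants $M$ and $\sigma_0$. Let $\Theta(s)$ consist of all $(\gamma,\Sigma,\sigma)$ that satisfy Assumption 1, $\|\gamma\|_2\le M$, $\sigma\le\sigma_0$ and $\|\beta\|_0\le s$. Procedures know only these bounds. Define
$$\varrho=\frac1{\{n\log(eN/n)\}^{1/2}}+\min\Big\{\frac{s\log d}{(Nn)^{1/2}},\ \Big(\frac{s\log d}N\Big)^{1/2}\Big\}.$$

### 3.1 The semi-supervised extreme-residual estimator

Form four disjoint subsets $\mathcal J_1,\dots,\mathcal J_4$ of size $N'=\lfloor N/4\rfloor$, and let $n'=\lfloor n/4\rfloor$. Below, $C_0$ is a sufficiently large constant depending on $(C_\Sigma,M,\sigma_0)$.

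1. On $\mathcal J_1$, compute the Lasso estimate $\hat\beta$ with penalty $C_0(\log d/N)^{1/2}$. Put $\hat v_i=Z_i-W_i^\top\hat\beta$.
2. Within $\mathcal J_2$, form $n'$ blocks of size $b=\lfloor N'/n'\rfloor$. In block $k$, label the unit $i_k$ with the largest $|\hat v_i|$.
3. Label the first $n'$ units of $\mathcal J_3$, and let $\hat\xi$ be their average of $W_iY_i$.
4. Put $\hat\Sigma_W=N'^{-1}\sum_{i\in\mathcal J_4}W_iW_i^\top$. Let $\tilde u$ minimize $u^\top\hat\Sigma_Wu$ subject to $\|\hat\xi-\hat\Sigma_Wu\|_\infty\le C_0(\log d/n)^{1/2}$. Set $\tilde u=0$ if this is infeasible or if $s\log d>n$.

The *semi-supervised extreme-residual (SS-ER) estimator* is
$$\hat\theta_{\rm ER}=\frac{(n'm_b)^{-1}\sum_k\hat v_{i_k}Y_{i_k}-N'^{-1}\sum_{i\in\mathcal J_4}\tilde u^\top W_i\hat v_i}{N'^{-1}\sum_{i\in\mathcal J_4}\hat v_i^2}.$$
The correction term is that of Chen and Zhang (2023). We combine it with selected labels in the leading term.

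### 3.2 Theoretical properties

**Theorem 3.** *Fix $\kappa\in(0,1/2)$. There are $c_*>0$ and $d_0$, depending only on $(\kappa,C_\Sigma,M,\sigma_0)$, with the following property. If $d\ge d_0$, $1\le s\le d^{1/2-\kappa}$, $s\log d\le N$ and $1\le n\le N$, then every labeling rule and estimator satisfy*
$$\sup_{\Theta(s)}P(|\hat\theta-\theta|\ge c_*\varrho)\ge1/3.$$
*The bound remains valid under the further restrictions $\|\gamma\|_0\le s+1$ and $\sigma\ge\sigma_0/2$.*

**Theorem 4.** *If $4\le n\le N$, $s\ge1$, $d\to\infty$ and $s\log d=o(N)$, then $\hat\theta_{\rm ER}-\theta=O_p(\varrho)$ uniformly over $\Theta(s)$.*

Thus $\varrho$ is the minimax rate where both theorems apply. When $s\log d\le n$, its second term is exactly the bias term of (1). No labeling rule improves that term, and root-$n$ estimation requires $N\gtrsim s^2\log^2d$ under every rule. When $s\log d>n$, the smaller bias $(s\log d/N)^{1/2}$ comes from omitting the correction, and selection plays no part in it.

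A chosen label can carry about $\log(N/n)$ times the usual information in any one direction. The bias, however, arises along an unknown sparse direction. The proof of Theorem 3 shows that a rule can concentrate extra information on very few coordinates, and that it is unlikely to find the relevant ones.

## 4. Discussion

The two terms of (1) respond differently to the labeling mechanism. In the regime of Section 2, selection lowers the variance to the value given by (2) and can remove the contribution of a dense signal. In the regime of Section 3, selection leaves the order of the bias unchanged.

Our upper bounds use Gaussian covariates and a correct linear model. Because the rules favor extreme units, they need not estimate the population slope under misspecification. The approximations are first order in $\log(N/n)$ and may be rough for small pools. We report no simulations and do not prove asymptotic normality. The exact risk when $n$, $N$ and $d$ are all proportional is not determined here.

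# Supplementary Materials

## S1. Comparison with existing work

**Comparison with Riquelme et al. (2017) and Wang et al. (2019).** Logarithmic gains from extreme Gaussian covariates appear in these studies of least squares with $n>d$. Theorems 1 and 2 allow $d>n$ and identify the best division of the budget between extremeness and balance. It is classical that adaptive observation does not help in linear problems with Gaussian priors (Traub et al., 1988). We use that argument in Theorem 1.

**Comparison with Fletcher et al. (2006) and Venkataramanan et al. (2014).** When $\sigma=0$ and $\Sigma=I$, our problem is close to approximating a vector by $n$ elements of a random dictionary. Fletcher et al. bound such errors by counting subspaces, as our union bound does. Venkataramanan et al. attain the Gaussian rate-distortion function by greedily taking one element from each block, and we borrow this block structure. Our feedback is a discrete version of the entropy-optimal drift of Föllmer (1985). The additions here are the outcome noise, the worst case over slopes under a general unknown covariance, and the resulting formula (2).

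**Comparison with Cai and Guo (2017) and Bradic et al. (2022).** The alternatives in Theorem 3 adapt the sparse mixtures of these supervised lower bounds to two sample sizes. Their second-moment calculations rely on independent observations. Arias-Castro et al. (2013) give lower bounds under adaptive sensing, but for recovering the whole vector from freely designed measurements. Lemma S4 treats detection under arbitrary selection from a pool. Its last step is the standard Hellinger-process argument (Jacod and Shiryaev, 2003).

## S2. Auxiliary lemmas

We write $\preceq$ for the positive semidefinite order and TV for total variation distance. The constant $C$ may change between occurrences.

**Lemma S1.** *Formula (3) holds, with the maximum attained at the clipping level at $M^2t(B)$. For $c\ge1$,*
$$c\,t(B)\le t(cB)\le t(B)+\frac{(c-1)B}{\sigma^2},\qquad\frac B{\sigma^2+\lambda_1M^2}\le t(B)\le\frac B{\sigma^2}.$$
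*The upper bounds are omitted when $\sigma=0$.*

**Lemma S2.** *Fix $u$. Let $X^*$ maximize $|u^\top X_i|$ among $b$ independent $N(0,\Sigma)$ vectors, and put $w=u^\top X^*/m_b$. Then*
$$E(wX^*)=\Sigma u,\qquad Ew^2=u^\top\Sigma u/m_b,\qquad\operatorname{cov}(wX^*)\preceq\max(1,7/m_b)\,(Ew^2)\,\Sigma.$$

We also use the standard facts $m_b\ge1$, $m_b\gtrsim\log(eb)$, and $m_b\sim2\log b$ as $b\to\infty$.

**Lemma S3.** *Let $G$ be a $\nu\times p$ standard Gaussian matrix with $\nu\ge p+4$.*

*(a) For $y>0$, with probability at least $1-2e^{-y^2/2}$ all singular values of $G$ lie within $p^{1/2}+y$ of $\nu^{1/2}$.*

*(b) For fixed $e$, the vector $(\nu-p-1)(G^\top G)^{-1}e$ has mean $e$ and covariance at most $2\|e\|_2^2I/(\nu-p-3)$.*

Part (a) is Corollary 5.35 of Vershynin (2010). Part (b) follows from the first two moments of the inverse Wishart distribution (von Rosen, 1988).

For the next lemma, put $\pi_0=s\log d/d$. Draw $S\subseteq\{1,\dots,d\}$ and define $x$ by
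$$P(S)\propto\pi_0^{|S|}\,1\{|S|\le s\},\qquad x=s^{-1/2}1_S.\tag{S1}$$

**Lemma S4 (Detection with chosen labels).** *Fix $\kappa\in(0,1/2)$ and $0<c\le\kappa^2/648$. Suppose that*
$$1\le s\le d^{1/2-\kappa},\quad n\le N\le d^2,\quad0<a^2\le c\min(1,s\log d/n),\quad\omega^2\le2cs\log d.$$
*An analyst sees an $N\times d$ standard Gaussian matrix $G$ and the vector $\tilde x=\omega x+g_0$. The analyst then uses any labeling rule to query $n$ entries of*
$$aGx+(1-a^2\|x\|_2^2)^{1/2}\varepsilon.$$
*Here $g_0$ and $\varepsilon$ are standard Gaussian vectors, and $G,g_0,\varepsilon,x$ are independent. Then the TV distance between the laws of the observations under (S1) and under $x=0$ tends to zero as $d\to\infty$, uniformly over these parameters and rules.*

## S3. Proof of auxiliary lemmas

**Proof of Lemma S1.** For $\mu>0$, the function $\log(1+\lambda_jx)-\mu x$ is maximized over $x\ge0$ at $(1/\mu-1/\lambda_j)_+$. These maxima sum to $\Psi(\mu)$. Hence $\mathcal C(P)\le\mu P+\Psi(\mu)$, with equality at the clipping level. Substitution in (2) gives (3).

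The function $t\mapsto\sigma^2t+\mathcal C(M^2t)$ is strictly increasing and concave, and it vanishes at zero. Its slopes lie between $\sigma^2$ and $\sigma^2+\lambda_1M^2$. The remaining claims follow by inverting it. ∎

**Proof of Lemma S2.** By a linear change of variables, take $\Sigma=I$ and $\|u\|_2=1$. Then $X^*=Tu+\xi$, where $T^2$ is a maximum of $b$ independent $\chi_1^2$ variables and $\xi\sim N(0,I-uu^\top)$ is independent of $T$. Thus $wX^*=(T^2u+T\xi)/m_b$ has mean $u$ and covariance
$$m_b^{-2}\operatorname{var}(T^2)\,uu^\top+m_b^{-1}(I-uu^\top).$$
Also $Ew^2=1/m_b$.

The hazard rate of $\chi_1^2$ is at least $1/2$. So $T^2$ is a $2$-Lipschitz function of a maximum of $b$ standard exponentials, whose variance is $\sum_{j\le b}j^{-2}$. Therefore $\operatorname{var}(T^2)\le2\pi^2/3<7$. ∎

**Proof of Lemma S4.** Let $y_k$ be the $k$th observed label and $G_i$ the $i$th row of $G$. Let $\mathcal F_k$ be generated by the seed, $G$, $\tilde x$ and $y_1,\dots,y_k$, so that $i_{k+1}$ is $\mathcal F_k$-measurable. Write $P$ for the law under (S1). Let $Q$ agree with $P$ on $\mathcal F_0$ and make $y_1,\dots,y_n$ independent standard normals, independent of $\mathcal F_0$.

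*Step 1: the side information.* For every set $S_0$, we have $P(S_0\subseteq S)\le\pi_0^{|S_0|}$. For an independent copy $S'$ of $S$, it follows that
$$E\exp(\omega^2|S\cap S'|/s)\le(1+\pi_0d^{2c})^s\le\exp(d^{2c-2\kappa}\log d)\to1.$$
The left side equals one plus the $\chi^2$ divergence of the law of $\tilde x$ from $N(0,I)$. Hence $Q$ is within $o(1)$ of the null law. It remains to compare $P$ with $Q$.

*Step 2: few coordinates receive extra information.* Put $H=8(n+\log d)$. Let $T_j$ be the largest $k\in\{0,\dots,n\}$ such that $\sum_{l\le k}G_{i_lj}^2\le H$. This is a stopping time. Call coordinate $j$ *heavy* if $T_j<n$.

Chernoff's bound gives $P(\chi_n^2>H)\le2^{n/2}e^{-H/4}\le e^{-n}d^{-2}$. Let $m=\lceil2\log d\rceil\ge\log N$. A union bound over sets of $n$ rows and $m$ columns shows that at least $m$ coordinates are heavy with probability at most
$$N^nd^m(e^{-n}d^{-2})^m\le1/d.$$
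The expected number of heavy coordinates is therefore at most $m+1$.

*Step 3: the posterior stays diffuse.* Let $\pi_j(k)=P(j\in S\mid\mathcal F_k)$ and $\bar\pi=\pi_0d^\kappa$. We show that
$$P\{\max_{j,k}\pi_j(k)>\bar\pi\}\to0.\tag{S2}$$

Put $q=6/\kappa$. Fix $j$ and condition on $S\setminus\{j\}=S_0$. If $|S_0|=s$, then $j\notin S$. Otherwise, let $\Lambda$ be the likelihood ratio on $\mathcal F_{T_j}$ of the support $S_0\cup\{j\}$ against $S_0$, and let $E_0$ denote expectation under the latter.

Given $S_0$, the posterior probability that $j\in S$ is $\pi_0\Lambda/(1+\pi_0\Lambda)$. The observations have density $(1+\pi_0\Lambda)/(1+\pi_0)$ relative to their law under the support $S_0$. So this posterior probability has $q$th moment at most $\pi_0^qE_0\Lambda^q$.

Let $f_1,f_0$ be normal densities with mean difference $\Delta$ and variances $v_1\le v_0$, and put $v_q=qv_0+(1-q)v_1\ge v_0$. Direct integration gives
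$$\int f_1^qf_0^{1-q}=\frac{v_0^{q/2}v_1^{(1-q)/2}}{v_q^{1/2}}\exp\Big\{\frac{q(q-1)\Delta^2}{2v_q}\Big\}\le\Big(\frac{v_0}{v_1}\Big)^{(q-1)/2}\exp\Big(\frac{q^2\Delta^2}{2v_0}\Big).$$
For the $l$th label, $\Delta^2=a^2G_{i_lj}^2/s$, $v_0-v_1=a^2/s$ and $v_1\ge1/2$. Its likelihood factor therefore has conditional $q$th moment at most $\exp\{q^2a^2(1+G_{i_lj}^2)/s\}$.

The $q$th power of the likelihood ratio, divided by the product of these predictable bounds, is a supermartingale. Optional stopping, together with the factor from $\tilde x$, yields
$$E_0\Lambda^q\le\exp\Big\{\frac{q^2\omega^2}{2s}+\frac{q^2a^2(n+H)}s\Big\}\le d^{18q^2c}\le d.$$
By Jensen's inequality, $E\pi_j(T_j)^q\le\pi_0^qd$. Since $\pi_j(k)$ is a martingale, Doob's inequality gives
$$P\{\max_{k\le T_j}\pi_j(k)>\pi_0d^{\kappa/2}\}\le d^{-2}.$$

Now suppose that $j$ is heavy and $\pi_j(T_j)\le\pi_0d^{\kappa/2}$. The maximal inequality bounds the conditional probability that $\pi_j$ later exceeds $\bar\pi$ by $d^{-\kappa/2}$. Summing over $j$ and using Step 2, the probability in (S2) is at most $d^{-1}+(m+1)d^{-\kappa/2}$.

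*Step 4: a diffuse posterior cannot predict the selected labels.* Write $h^2(f,f')=1-\int(ff')^{1/2}$ for the squared Hellinger distance. Let $\Pi$ be a law on sets of size at most $s$ whose inclusion probabilities are at most $\bar\pi$. For $w\in\mathbb R^d$, put
$$F_\Pi(w)=h\Big\{\int N(aw^\top x,\ 1-a^2\|x\|_2^2)\,d\Pi,\ N(0,1)\Big\}.$$
The triangle inequality, the joint convexity of $h^2$ and the Cauchy–Schwarz inequality give
$$|F_\Pi(w)-F_\Pi(w')|^2\le a^2\int\{(w-w')^\top x\}^2d\Pi\le a^2\bar\pi\|w-w'\|_2^2.$$
For standard Gaussian $w$, bound $h^2$ by the $\chi^2$ divergence and evaluate the Gaussian integral. This gives
$$EF_\Pi(w)^2\le\iint\frac{d\Pi(x)\,d\Pi(x')}{1-a^2x^\top x'}-1\le\frac{2a^2}s\sum_j\Pi(j\in S)^2\le2a^2\bar\pi.$$
By Gaussian concentration for Lipschitz functions, there is an absolute constant $C_1$ such that
$$E\exp\{F_\Pi(w)^2/(C_1a^2\bar\pi)\}\le e.\tag{S3}$$

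Let $\Pi_k$ be the posterior under $P$ given $\mathcal F_k$. By Bayes' formula, it is a function of $(\tilde x,G_{i_1},y_1,\dots,G_{i_k},y_k)$, and this function does not depend on the rule. Define
$$h_k=F_{\Pi_{k-1}}(G_{i_k}),\qquad\tilde h_k=h_k\,1\{\max_j\pi_j(k-1)\le\bar\pi\}.$$

Under $Q$, the matrix $G$ is independent of $(\tilde x,y_1,\dots,y_n)$. Condition on the latter, and evaluate the same formulas along a fixed sequence of distinct row indices. Each row is then independent of the preceding posterior. Applying (S3) successively gives
$$E_Q\exp\Big\{\sum_k\tilde h_k^2/(C_1a^2\bar\pi)\Big\}\le e^n.$$
A union bound over at most $N^n$ sequences covers the one that the rule selects. Hence
$$Q\Big(\sum_{k\le n}\tilde h_k^2>\delta\Big)\le1/d,\qquad\delta=C_1a^2\bar\pi(n+n\log N+\log d)\le4C_1d^{-\kappa}\log^3d.\tag{S4}$$

*Step 5: combining the bounds.* Let $T$ be the first $k\in\{0,\dots,n-1\}$ at which $\max_j\pi_j(k)>\bar\pi$ or $\sum_{l\le k+1}\tilde h_l^2>\delta$. Put $T=n$ if there is no such $k$. Then $T$ is a stopping time and $\sum_{k\le T}h_k^2\le\delta$.

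Let $\mathcal L_k=dP/dQ$ on $\mathcal F_k$. The process $\mathcal L_k^{1/2}/\prod_{l\le k}(1-h_l^2)$ is a $Q$-martingale with mean one. Consequently $E_Q\mathcal L_T^{1/2}\ge1-\delta$, and the TV distance between $P$ and $Q$ on $\mathcal F_T$ is at most $(2\delta)^{1/2}$.

Stopping early for the first reason has vanishing $P$-probability by (S2). Stopping early for the second has vanishing $Q$-probability by (S4). Both events belong to $\mathcal F_T$, so $\{T<n\}$ has vanishing probability under both laws. Every event in $\mathcal F_n$, intersected with $\{T=n\}$, belongs to $\mathcal F_T$. Therefore ${\rm TV}(P,Q)\to0$. ∎

## S4. Proof of the main results

**Proof of Theorem 1.** Put $t=t\{(1+\eta)2nL\}$ and $V=1/(\sigma_v^2t)$. It suffices to prove $\liminf\mathcal R/V\ge1$ for every $\eta\in(0,1)$. Applying this with $\eta/2$ and using Lemma S1 then gives the theorem.

*Step 1: the prior.* Let $x_1\ge\dots\ge x_p$ attain $\mathcal C(M^2t)$, and put $x_j=0$ for $j>p$. We claim that
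$$\Lambda_n:=\sum_{j\le\min(n,p)}\log(1+\lambda_jx_j)=o(nL).\tag{S5}$$
If $\log(1+M/\sigma)=o(L)$, Jensen's inequality and $t\le4nL/\sigma^2$ give $\Lambda_n\le n\log(1+4C_\Sigma LM^2/\sigma^2)$. Suppose instead that $d/n\to\infty$. The $p$ terms $\log(1+\lambda_jx_j)=\{\log(\lambda_j/\mu)\}_+$ differ by at most $2\log C_\Sigma$ and sum to at most $4nL$. So $\Lambda_n\le n(2\log C_\Sigma+4nL/p)$. This proves (S5) in both cases.

Fix $\epsilon\in(0,1)$. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\operatorname{cov}(W_i)$. Interlacing gives $\nu_j\ge\lambda_{j+1}$. Let $\Gamma$ have the same eigenvectors as $\operatorname{cov}(W_i)$, with eigenvalues
$$\Gamma_j=(1-\epsilon)\,x_{\max(j,n)+1}/t.$$
Then $\operatorname{tr}\Gamma\le(1-\epsilon)M^2$ and $\|\Gamma\|\le M^2/n$. With $t'=t/(1-\epsilon)$,
$$\sigma^2t'+\sum_{j=n}^d\log(1+t'\nu_j\Gamma_j)\ge(1+\eta)2nL-\Lambda_n.\tag{S6}$$

Draw $\theta\sim N(0,V/\epsilon)$ and $\chi\sim N(0,\Gamma)$ independently, and set $\alpha=\chi-\theta\beta$. Then $Y_i=\theta v_i+W_i^\top\chi+\varepsilon_i$. We have $\operatorname{var}\|\chi\|_2^2\le2M^4/n$ and $\|\beta\|_2\le C_\Sigma$, and Lemma S1 gives $V/M^2\to0$. Hence $P(\|\gamma\|_2>M)\to0$.

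*Step 2: no subset is too informative.* For a set $\mathcal I$ of $n$ indices, define
$$H_{\mathcal I}=\sigma^2I+W_{\mathcal I}\Gamma W_{\mathcal I}^\top,\qquad J_{\mathcal I}=v_{\mathcal I}^\top H_{\mathcal I}^{-1}v_{\mathcal I}.$$
If $\sigma=0$, (S6) forces $\Gamma_n>0$ for large $n$, so the inverse exists almost surely.

Fix $\mathcal I$ and number its units $1,\dots,n$. The law of $H_{\mathcal I}$ is invariant under orthogonal conjugation, and $H_{\mathcal I}$ is independent of $v_{\mathcal I}$. So $J_{\mathcal I}$ has the law of $\sigma_v^2U(H_{\mathcal I}^{-1})_{11}$, where $U$ is an independent chi-squared variable with $n$ degrees of freedom.

The quantity $1/(H_{\mathcal I}^{-1})_{11}$ is the minimum of $y^\top H_{\mathcal I}y$ subject to $y_1=1$. It is therefore at least $\sigma^2$ plus the squared distance from $\Gamma^{1/2}W_1$ to the span of $\Gamma^{1/2}W_2,\dots,\Gamma^{1/2}W_n$. Condition on this span, which has dimension at most $n-1$. By interlacing, the squared distance stochastically dominates $\sum_{j\ge n}\nu_j\Gamma_jg_j^2$, where the $g_j$ are independent standard normals.

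Chernoff's bound gives $P(U\ge y)\le\epsilon^{-n/2}e^{-(1-\epsilon)y/2}$. Integrating over the $g_j$ and using (S6),
$$P\{J_{\mathcal I}\ge(1-\epsilon)^{-2}/V\}\le\epsilon^{-n/2}e^{-\sigma^2t'/2}\prod_{j\ge n}(1+t'\nu_j\Gamma_j)^{-1/2}\le\epsilon^{-n/2}e^{-(1+\eta)nL+\Lambda_n/2}.$$
There are at most $e^{n(L+1)}$ sets $\mathcal I$. By (S5), with probability tending to one all of them satisfy $J_{\mathcal I}<(1-\epsilon)^{-2}/V$.

*Step 3: adaptive rules.* Given the pool and the seed, the vector $(\gamma,\varepsilon_1,\dots,\varepsilon_N)$ is Gaussian. Each label is a linear function of this vector, chosen on the basis of earlier labels. By induction, the posterior is the Gaussian law that would arise if the realized set $\mathcal I$ had been fixed in advance.

The posterior variance of $\theta$ is therefore $(\epsilon/V+J_{\mathcal I})^{-1}$. By Step 2, with probability tending to one it is at least $c_\epsilon V$, where $c_\epsilon=\{\epsilon+(1-\epsilon)^{-2}\}^{-1}$. Under a normal posterior, a truncated squared loss is minimized at the posterior mean. So for fixed $y>0$, every procedure satisfies
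$$V^{-1}\sup_{\|\gamma\|_2\le M}E(\hat\theta-\theta)^2\ge\{1-o(1)\}E\min(c_\epsilon g_1^2,y)-yP(\|\gamma\|_2>M).$$
Let $n\to\infty$, then $y\to\infty$ and $\epsilon\to0$. ∎

**Proof of Theorem 2.** Let $\Xi=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I$. By Lemma S3(a), the event
$$\mathcal E=\{\|\Xi\|\le\epsilon_n\},\qquad\epsilon_n=C\{(p+n)/N\}^{1/2}\to0,$$
has probability at least $1-2e^{-n/2}$. Until the last paragraph, we condition on a realization of the pilot $\mathcal J_2$ in $\mathcal E$. All $o(1)$ terms are uniform over these realizations and over the step indices.

*Step 1: the step sizes.* Put $\ell=\log(1+\bar k)=\{\log(\hat\lambda_1/\mu)\}_+$. Since
$$p\{\log(\hat\lambda_p/\mu)-1\}\le\hat\Psi(\mu)\le2nL,$$
we have $\ell\le C+2nL/p$. The definition of $\mu$ also gives $\ell\le C+\log(1+LM^2/\sigma^2)$. Assumption 2 therefore implies $\ell=o(L)$.

We also have $\epsilon_n\ell=o(1)$. Indeed, $\ell\le C$ if $p\ge nL$, and $\epsilon_n\le C(Le^{-L})^{1/2}$ otherwise.

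The function $g$ is nonnegative and nonincreasing, and $\int_0^1g=\hat\Psi(\mu)$. Each interval thus carries the integral
$$\bar\phi=(B'+n\ell)/n=\{2-\eta+o(1)\}L.$$
Put $D_k=I+\tau_kK$. Considering separately the first two terms and the last term of $\phi$, we obtain for large $n$
$$\Delta_k\{A+g(\tau_{k-1})\}\le\bar\phi,\qquad D_k\preceq D_{k-1}\preceq e^{2L/n}D_k.\tag{S7}$$
Each $D_k$ has condition number at most $\hat\lambda_1/\hat\lambda_p\le C$.

*Step 2: a linear recursion.* Define
$$z_k=D_k^{-1}\hat\Sigma^{-1/2}r_k,\qquad\xi_k=\hat\Sigma^{-1/2}(w_kX_{i_k}-\Sigma u_k),\qquad\zeta=\hat\Sigma^{-1/2}(\Sigma\hat u-e_1).$$
Each block is independent of the pilots and the earlier blocks. By Lemma S2, the $\xi_k$ are martingale differences, and they are orthogonal to $\zeta$. Since $m_b\ge7$ for large $n$, Lemmas S2 and S3(b) give
$$E\xi_k\xi_k^\top\preceq(1+\epsilon_n)(Ew_k^2)I,\qquad E\zeta=0,\qquad E\zeta\zeta^\top\preceq(C/N)I.\tag{S8}$$

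The matrices $K$, $D_k$ and $\hat\Sigma$ commute, and $D_{k-1}-\Delta_kK=D_k$. The update of $r_k$ therefore becomes
$$z_k=(I-\Delta_kD_k^{-1}\Xi K)z_{k-1}+D_k^{-1}(\xi_k+\Delta_k\zeta).$$
By (S7) and $L=o(n)$,
$$\sum_k\|\Delta_kD_k^{-1}\Xi K\|\le C\epsilon_n\sum_k\frac{\Delta_k\bar k}{1+\tau_{k-1}\bar k}\le C\epsilon_n\ell=o(1).$$
Iterating the recursion gives
$$z_k=\sum_{j\le k}G_{jk}(\xi_j+\Delta_j\zeta),\qquad G_{jk}=\Phi_{jk}D_j^{-1},$$
with nonrandom matrices satisfying $\|\Phi_{jk}-I\|=o(1)$. In particular, $Ez_k=0$.

The bounded condition number of $D_j$ and (S7) imply $G_{jk}G_{jk}^\top\preceq\{1+o(1)\}D_j^{-1}D_{j-1}^{-1}$. Since $\Delta_jD_j^{-1}D_{j-1}^{-1}=\int_{\tau_j}^{\tau_{j-1}}(I+\tau K)^{-2}d\tau$, we obtain
$$\sum_{j\le k}\Delta_jG_{jk}G_{jk}^\top\preceq\{1+o(1)\}(1-\tau_k)D_k^{-1}D_0^{-1}.\tag{S9}$$

*Step 3: induction on the weights.* Let $q=1/(\sigma_v^2A)$. Since $A\le2nL$, we have $1/N=o(q)$. We claim that, for large $n$, $Ew_j^2\le q\Delta_j$ for all $j$.

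Suppose this holds for $j\le k$, which is vacuous for $k=0$. Because $\sum_j\Delta_j\le1$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{j\le k}\Delta_jG_{jk}\Big)\Big(\sum_{j\le k}\Delta_jG_{jk}\Big)^\top\preceq\sum_{j\le k}\Delta_jG_{jk}G_{jk}^\top.$$
Orthogonality, (S8) and (S9) now yield
$$Ez_kz_k^\top\preceq\{1+o(1)\}\,q\,(1-\tau_k)D_k^{-1}D_0^{-1}.\tag{S10}$$
Hence $E\|Kz_k\|_2^2\le\{1+o(1)\}qg(\tau_k)$.

For $k<n$, write
$$\hat\Sigma^{1/2}u_{k+1}/\Delta_{k+1}=\hat\Sigma^{1/2}\Sigma^{-1}e_1-Kz_k+(I+\Xi)^{-1}\zeta.$$
The first term is nonrandom. Its squared norm is $\{1+o(1)\}qA$, because $(\Sigma^{-1})_{11}=\sigma_v^{-2}$. The second term has mean zero. The third has mean squared norm $O(p/N)=o(qA)$. By Minkowski's inequality, Lemma S2 and (S7),
$$Ew_{k+1}^2\le\{1+o(1)\}\frac{q\Delta_{k+1}^2\{A+g(\tau_k)\}}{m_b}\le\{1+o(1)\}\frac{\bar\phi}{m_b}\,q\Delta_{k+1}.$$
We have $\bar\phi/m_b\to1-\eta/2$, and the $o(1)$ term does not depend on $k$. The induction therefore closes.

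*Step 4: the risk.* At $k=n$, (S10) gives
$$Er_nr_n^\top\preceq\{1+o(1)\}\,q\,\hat\Sigma(I+K)^{-1}\preceq\{1+o(1)\}\,q\mu I.$$
Before truncation, the estimation error is $\gamma^\top r_n+\sum_kw_k\varepsilon_{i_k}$. The outcome errors are independent of the selection, and truncation cannot increase the loss. The conditional risk is therefore at most
$$\{1+o(1)\}\,q(\sigma^2+M^2\mu)\le\frac{1+o(1)}{\sigma_v^2\,\hat t(B')}\le\{1+o(1)\}V(B').\tag{S11}$$
The first inequality uses (3), $\hat\Psi(\mu)\le\hat\Psi(\hat\mu)$ and $M^2\mu\le M^2\hat\mu+\sigma^2/L$. The second uses $\hat\lambda_j\le\lambda_j/(1-\epsilon_n)$, which by (2) implies $\hat t(B')\ge(1-\epsilon_n)t(B')$.

The complement of $\mathcal E$ contributes at most $8M^2e^{-n/2}$. Since $\mu\ge\hat\lambda_1e^{-\ell}$ on $\mathcal E$, (S11) shows that $V(B')\gtrsim M^2e^{-L}/(nL)$. This contribution is thus $o\{V(B')\}$. Finally, Lemma S1 gives
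$$V(B')\le\frac{1-\eta}{1-\eta/2}\,V\{(1-\eta)2nL\},$$
which absorbs the factor $1+o(1)$. ∎

**Proof of Corollary 1.** For (a), Lemma S1 gives
$$|t\{(1\pm\eta)B\}/t(B)-1|\le\eta(1+C_\Sigma M^2/\sigma^2).$$
For (b), every $t\le4nL/\sigma^2$ satisfies $\mathcal C(M^2t)\le p\log(1+C_\Sigma M^2t/p)=o(nL)$ in either case. For (c), $V(B)=M^2/\{p(e^{B/p}-1)\}$. In each case, apply Theorems 1 and 2 and let $\eta\to0$. ∎

**Proof of Theorem 3.** Rescale the outcomes so that $\sigma_0=1$. Let $c>0$ be a sufficiently small constant. It suffices to establish the bound for the larger of the two terms of $\varrho$.

*The variance term.* Take $\Sigma=I$ and $\sigma=1$. Compare $\gamma=0$ with $\gamma=\theta_1e_1$, where $\theta_1=c\{n\log(eN/n)\}^{-1/2}$. Jensen's inequality and $Ee^{Z_i^2/4}=2^{1/2}$ give
$$E\max_{|\mathcal I|=n}\sum_{i\in\mathcal I}Z_i^2\le4\log\Big\{\binom Nn2^{n/2}\Big\}\le6n\log(eN/n).$$
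By the chain rule, the Kullback–Leibler divergence under any labeling rule is $(\theta_1^2/2)E\sum_kZ_{i_k}^2\le3c^2$. Pinsker's inequality bounds the TV distance by $1/3$. The error is therefore at least $\theta_1/2$ with probability at least $1/3$ under one of the two parameters.

If $N>d^2$ and $d$ is large, then $s^2\log^2d\,\log(eN)\le N$, so the variance term is the larger one. From now on, assume $N\le d^2$.

*The bias term.* Put
$$a^2=c\min(1,s\log d/n),\qquad a'^2=cs\log d/N.$$
Given $x$ from (S1), generate
$$Z_i\sim N(0,1),\qquad W_i=a'Z_ix+U_i,\qquad Y_i=aU_i^\top x+(1-a^2\|x\|_2^2)^{1/2}\varepsilon_i,$$
with independent standard Gaussian $U_i$ and $\varepsilon_i$. The resulting parameters are
$$\theta=-aa'\|x\|_2^2,\qquad\alpha=ax,\qquad\beta=\frac{a'x}{1+a'^2\|x\|_2^2}.$$
The eigenvalues of $\Sigma$ lie in $[(1-a')^2,(1+a')^2]$. For small $c$, these parameters belong to $\Theta(s)$ and satisfy both further restrictions. The same holds for the null parameter given by $x=0$.

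For $1\le k\le s$ and large $d$,
$$\frac{P(|S|=k-1)}{P(|S|=k)}=\frac k{(d-k+1)\pi_0}\le\frac2{\log d}.$$
Hence $\theta=-aa'$ with prior probability tending to one.

We now reduce to Lemma S4. Condition on $Z=(Z_1,\dots,Z_N)^\top$, which has the same law under all these parameters. The event $\|Z\|_2^2>2N$ has probability at most $2/N\le2/\log d$. Off this event, $\omega=a'\|Z\|_2$ satisfies $\omega^2\le2cs\log d$.

With $z=Z/\|Z\|_2$, construct from the observations of Lemma S4 the matrix
$$W=(I-zz^\top)G+z\tilde x^\top=a'Zx^\top+U,\qquad U=(I-zz^\top)G+zg_0^\top.$$
Given $(Z,x)$, the matrix $U$ is standard Gaussian, so the pool has the required law.

The required labels have mean $aUx$, whereas those of Lemma S4 have mean $aGx$. These means satisfy
$$E\|aUx-aGx\|_2^2=a^2E\{(g_0-G^\top z)^\top x\}^2\le2a^2.$$
The noise variance is at least $1/2$. By Pinsker's inequality, exchanging the two full label vectors changes the joint law by at most $a$ in TV. Under the null it changes nothing.

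Any labeling rule for the constructed pool is a rule in Lemma S4. The TV distance between the mixture and the null is therefore at most $a+o(1)$. Consider the test that rejects when $|\hat\theta|\ge aa'/2$. Its two error probabilities sum to at least $1-a-o(1)$, and so
$$\sup_{\Theta(s)}P(|\hat\theta-\theta|\ge aa'/2)\ge\{1-a-o(1)\}/2\ge1/3.$$
The product $aa'$ equals $c$ times the second term of $\varrho$. ∎

**Proof of Theorem 4.** Put $\delta=\beta-\hat\beta$, $\xi=E(W_iY_i)$ and $\Sigma_W=\operatorname{cov}(W_i)$. For a Gaussian design with bounded eigenvalues and $s\log d=o(N)$, the Lasso satisfies
$$\|\delta\|_2\le C(s\log d/N)^{1/2},\qquad\|\delta\|_1\le Cs(\log d/N)^{1/2}$$
with probability tending to one (Wainwright, 2019, Theorems 7.13 and 7.16).

Condition on $\hat\beta$ and apply Lemma S2 with $u=(1,-\hat\beta^\top)^\top$. The first term of the numerator has mean $u^\top\Sigma\gamma=\theta\sigma_v^2+\delta^\top\xi$. Its variance is at most $C/(n'm_b)\le C/\{n\log(eN/n)\}$. The denominator equals $\sigma_v^2+O_p(N^{-1/2}+s\log d/N)$, which is $\sigma_v^2+O_p(\varrho)$.

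If $s\log d>n$, there is no correction, and $|\delta^\top\xi|\le C(s\log d/N)^{1/2}$. This proves the claim in that case.

If $s\log d\le n$, let $u^*=\Sigma_W^{-1}\xi$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\|\hat\xi-\xi\|_\infty+\|\hat\Sigma_Wu^*-\xi\|_\infty\le C_0(\log d/n)^{1/2}.$$
On this event $u^*$ is feasible, so $\tilde u^\top\hat\Sigma_W\tilde u=O_p(1)$. The correction equals
$$\delta^\top\hat\Sigma_W\tilde u+N'^{-1}\sum_{i\in\mathcal J_4}\tilde u^\top W_iv_i.$$
The residuals $v_i$ in this sum are independent of $\tilde u$ and the $W_i$, so the second term is $O_p(N^{-1/2})$. Finally,
$$|\delta^\top(\xi-\hat\Sigma_W\tilde u)|\le2C_0\|\delta\|_1(\log d/n)^{1/2}\le Cs\log d/(Nn)^{1/2}.$$
All of these bounds are uniform over $\Theta(s)$. ∎
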